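# Nearly Linear Maxwell Eigen-Decompositions for Block Media with Finite Refraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the lowest-order edge element discretization of Maxwell's equations on a uniform square mesh. The cavity consists of a fixed number of axis-parallel rectangular blocks, each at most $n$ cells wide and filled with a lossless isotropic material. Suppose that refraction at axis-parallel interfaces turns any ray into only boundedly many directions. This holds for any two materials, and whenever the products $\varepsilon\mu$ are rational. We prove that all nonzero discrete eigenvalues and a factored orthonormal matrix of their eigenvectors can be computed to accuracy $\delta$ in $n^2\log^{O(1)}(n/\delta)$ real arithmetic operations. The matrix and its transpose can be applied at the same cost, although the problem is in general not separable. The result extends to three-dimensional cylinders with such a cross-section. For $m\ge3$ arbitrary values of $\varepsilon\mu$, we obtain a transform of cost $n^{3-1/(m-1)}$ after a setup of cost $n^{4-1/(m-1)}$, up to logarithmic factors.

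## 1. Introduction

The resonant fields of a planar cavity $\Omega$ with permittivity $\varepsilon$ and permeability $\mu$ satisfy
$$\operatorname{curl}(\mu^{-1}\operatorname{rot}\boldsymbol u)=\lambda\varepsilon\boldsymbol u\quad\text{in }\Omega, \tag{1.1}$$
with the essential condition $\boldsymbol u\times\boldsymbol n=0$ or the natural condition $\operatorname{rot}\boldsymbol u=0$ on each side of $\partial\Omega$. A discrete eigen-decomposition with a fast transform solves the source problem at every nonresonant frequency. It also gives the time evolution and the Hodge–Helmholtz decomposition.

For a homogeneous rectangle, Wang, Jia, Cao, Li and Zhang [1] diagonalized the lowest-order Nédélec discretization [2] by sine and cosine transforms, at a cost of $O(n^2\log n)$. A related spectral method is given in [3]. These constructions rest on separation of variables, which a single dielectric inclusion destroys. For variable coefficients, [1] therefore uses the transform as a preconditioner.

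Without separation of variables, the available methods are much more expensive. Fast divide-and-conquer eigensolvers [4, 5, 6] need about $\rho^2N$ operations for a matrix of order $N$ with off-diagonal rank $\rho$, and about $\rho N$ per transform. A planar grid has $N\asymp n^2$ and $\rho\asymp n$, which gives $n^4$ and $n^3$. Boundary methods for homogeneous star-shaped domains [8, 9] find $O(k)$ eigenvalues near wavenumber $k$ in $O(k^3)$ operations. Butterfly factorizations [7] compress a matrix of eigenfunctions, which must still be computed. To our knowledge, no nearly linear eigen-decomposition is available even for a rectangle containing one dielectric square.

The purpose of this paper is to construct one. Put $\nu=\varepsilon\mu$. A plane wave of squared frequency $\lambda$ satisfies $k_x^2+k_y^2=\nu\lambda$. An axis-parallel interface preserves one of $k_x^2/\lambda$ and $k_y^2/\lambda$, and the new material determines the other. This motivates the following condition.

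**Definition 1.1.** For each value $\nu$ of $\varepsilon\mu$, let $r_\nu(t)=\nu-t$, defined for $0\le t\le\nu$. The *orbit* of $t\ge0$ is the set of points reachable from $t$ by these maps. The medium has *finite refraction* if there is a number $q$ such that every orbit has at most $q$ points.

The contributions are threefold.

1. Under finite refraction, we exhibit a frequency-dependent quantity that is conserved at all interfaces. Sorting the trigonometric interface modes by this quantity gives matrices of polylogarithmic off-diagonal rank (Lemma 3.3).
2. Under the same condition, we compute all eigenpairs with nonzero eigenvalue, and apply the eigenvector transform, in nearly linear time. No spectral gap is assumed. This holds in the plane (Theorem 4.1) and for cylinders (Theorem 5.1).
3. Without finite refraction, we still lower both of the above costs $n^4$ and $n^3$ by a power of $n$ (Theorem 6.1).

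Several ingredients are borrowed. The block modes are those of [1]. The reduced spaces follow component mode synthesis and its resolvent expansions [10, 11], and the use of frequency windows is close to [8, 9]. Fast interface operators on rectangles are treated in [12], and the hierarchical structure of Cauchy matrices in [13]. Finite refraction is an analogue of the pseudo-integrability of billiards [14], and the maps $r_\nu$ form a system of isometries in the sense of [15]. What is new is the ordering in item 1 and its use, window by window, to build a global transform.

Section 2 gives the scheme and the algebraic tools. Section 3 treats one frequency window. Section 4 assembles the decomposition and applies it to source problems. Sections 5 and 6 treat cylinders and general materials, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Fix $n\ge2$ and $\delta\in(0,1/2)$, and put $L=\log(n/\delta)$. Constants $c,C$ depend only on the number of blocks and on the material values, and $\tilde O(x)$ means $O(xL^C)$. We count real arithmetic operations, comparisons, and evaluations of $\sqrt{\cdot}$, $\exp$ and $\cos$.

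A number is *moderate* if its modulus is at most $(n/\delta)^C$. An error is *negligible* if it can be made smaller than any prescribed fixed power of $\delta/n$ while changing only the constants in the operation count.

Every fast product below is a composition of sparse linear maps and trigonometric transforms, so its transpose has the same cost. For symmetric matrices, comparing entries in the two eigenbases gives
$$\|g(A)-g(A')\|_F\le\operatorname{Lip}(g)\,\|A-A'\|_F. \tag{2.1}$$

### 2.2. Approximation spaces and numerical schemes

We scale the cells to unit squares. On a mesh of size $h$, the eigenvalues below are multiplied by $h^{-2}$. Mesh lines divide a rectangle into a fixed number of vertical and horizontal *strips*, each at most $n$ cells wide. Their intersections are the *blocks*, and $\Omega$ is the interior of a union of blocks. On a block $R\subset\Omega$, the coefficients are constants $\varepsilon_R,\mu_R>0$, and $\nu_R=\varepsilon_R\mu_R$.

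Let $U_h$ be the lowest-order edge element space and $S_h$ the bilinear $H^1(\Omega)$-conforming space. On a prescribed set of block sides in $\partial\Omega$, called essential, we impose $\boldsymbol u\times\boldsymbol n=0$ in $U_h$ and $v=0$ in $S_h$. Let $K$ and $M$ be the matrices, in the usual degrees of freedom, of the forms
$$\int_\Omega\mu^{-1}\big(|\operatorname{rot}\boldsymbol u|^2+|\nabla v-\beta\boldsymbol u|^2\big),\qquad\int_\Omega\varepsilon\big(|\boldsymbol u|^2+v^2\big). \tag{2.2}$$
Then $cI\le M\le CI$. We study $Kx=\lambda Mx$ in three cases simultaneously:

- **(I)** $\boldsymbol u\in U_h$, $v=0$ and $\beta=0$;
- **(II)** $\boldsymbol u=0$, $v\in S_h$ and $\beta=0$;
- **(III)** $(\boldsymbol u,v)\in U_h\times S_h$ and $1/n\le\beta\le4$.

Case (I) discretizes (1.1). The other two are needed for cylinders.

**Lemma 2.1.** *The medium has finite refraction in each of the following cases.*

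(a) *All $\nu_R$ lie in a progression $\nu_1+\Delta\mathbb Z$ with $\Delta>0$. One can then take $q=2+2\max_R\nu_R/\Delta$. This covers any two values and any rational values.*

(b) *There are three values $\nu_1<\nu_2<\nu_3$, and $\nu_1+\nu_2<\nu_3$.*

*Proof.* (a) A nontrivial orbit of $t$ lies in $[0,\max\nu_R]$ and in $(t+\Delta\mathbb Z)\cup(\nu_1-t+\Delta\mathbb Z)$.

(b) Put $a=\nu_3-\nu_1>\nu_2$. By (a), we may assume that $(\nu_2-\nu_1)/a$ is irrational. A point above $\nu_2$ is moved only by $r_{\nu_3}$ and is a dead end. It therefore suffices to bound the length of walks in $[0,\nu_2]$ that never use the same map twice in succession.

For such walks, $r_{\nu_1}$ is available on $[0,\nu_1]$ and $r_{\nu_3}$ on the disjoint interval $[\nu_3-\nu_2,\nu_2]$. A walk thus alternates between $r_{\nu_2}$ and one of these two maps, which agree modulo $a$. Each pair of steps performs the same irrational rotation of $\mathbb R/a\mathbb Z$. This rotation enters the forbidden arc $(\nu_2,a)$ within a bounded number of steps. $\square$

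### 2.3. Sine and cosine modes on the blocks

On an interval of $m\le n$ cells, let $\phi_i$, $0\le i\le m$, be the $L^2$-normalized linear interpolant of $\cos(\pi ix/m)$. By [1, Section 5.1], these functions are orthonormal and
$$(\phi_i',\phi_j')=t_i\delta_{ij},\qquad t_i=T(\pi i/m),\qquad T(\theta)=\frac{6(1-\cos\theta)}{2+\cos\theta}\in[0,12].$$
Note that $t_1\ge4/n^2$. The functions $\psi_i=\phi_i'/\sqrt{t_i}$, $i\ge1$, form an orthonormal basis of the piecewise constants.

On a block $R$, write $t_i$ and $s_j$ for the values in the two directions. The *mode* $(R,i,j)$ consists of the fields
$$(u_1,u_2,v)=\varepsilon_R^{-1/2}\big(c_1\psi_i(x)\phi_j(y),\ c_2\phi_i(x)\psi_j(y),\ c_3\phi_i(x)\phi_j(y)\big),$$
where components that do not exist are omitted. These coefficients are orthonormal coordinates on the *broken space*, in which no interface or boundary conditions are imposed.

Put $\kappa=(\sqrt{t_i},\sqrt{s_j},\beta)^T$. On one mode, the first form in (2.2) equals $|\kappa\times c|^2/\nu_R$. Its matrix $D$ is therefore block diagonal, with blocks
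$$D_{Rij}=\lambda_{Rij}\Big(I-\frac{\kappa\kappa^T}{|\kappa|^2}\Big),\qquad\lambda_{Rij}=\frac{t_i+s_j+\beta^2}{\nu_R}. \tag{2.3}$$
Each block is restricted to the existing components, which span an invariant subspace, and is zero if $\kappa=0$.

Let $B$ list the coefficients, in the bases $\psi_i$ and $\phi_i$, of the jumps of the tangential component of $\boldsymbol u$ and of $v$ across the interior block sides. On essential sides it lists the coefficients of the traces. A row of index $i$ on a horizontal side $y=y_0$ has the entries $\pm\varepsilon_R^{-1/2}\phi_j(y_0)$ at one component of the modes $(R,i,j)$ of the adjacent blocks, and no others. Vertical sides are analogous.

A *line* is a pair consisting of a strip and an index $i$. Its *value* is $t_i$. There are $O(n)$ lines. Each mode lies on two lines, each row of $B$ lies on one, and each line carries $O(1)$ rows.

The conforming space is $\ker B$. Let $\Pi$ be the orthogonal projector onto it. Since $|Bx|$ is equivalent to the norm of the differences between duplicated degrees of freedom, together with the essential boundary values,
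$$c|(I-\Pi)x|\le|Bx|\le C|x|. \tag{2.4}$$

Let $E$ map degrees of freedom to mode coefficients. Then $E^TE=M$, and $A_0=\Pi D\Pi$ satisfies $A_0E=EM^{-1}K$. A bounded left inverse $E^\flat$ of $E$ is obtained by applying sine and cosine transforms on each block and keeping one copy of each degree of freedom. It costs $O(n^2\log n)$ operations.

**Lemma 2.2.** (a) *The nonzero eigenvalues of $A_0$ lie in $[\lambda_-,\lambda_+]$, where $\lambda_-=cn^{-4}$ and $\lambda_+=40/\min_R\nu_R$.*

(b) *Let $A=D+\gamma B^TB$ with $\gamma\ge C$. If $g$ is $1$-Lipschitz and vanishes outside $(0,2\lambda_+)$, then $\|g(A)-g(A_0)\|\le Cn\gamma^{-1/2}$.*

*Proof.* (a) The upper bound follows from (2.3). In cases (I) and (II), the nonzero eigenvalues are comparable to those of a graph Laplacian plus a nonnegative integer diagonal. The graph is that of the cells in case (I) and of the free vertices in case (II). On $r$ vertices, such eigenvalues are at least $r^{-2}$. To see this, apply the Cauchy–Schwarz inequality along a path from the largest entry of an eigenvector to a sign change or to a vertex with positive diagonal term.

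In case (III), subtracting the kernel element $(\nabla v/\beta,v)$ leaves $(\boldsymbol u-\nabla v/\beta,0)$. The energy of this field is at least $c\beta^2$ times its squared norm.

(b) Put $\Pi^\perp=I-\Pi$ and $A'=A-\Pi D\Pi^\perp-\Pi^\perp D\Pi$. If $x=(A+I)^{-1}f$, then $\gamma|Bx|^2\le|f|^2$. By (2.4), $\|\Pi^\perp(A+I)^{-1}\|\le C\gamma^{-1/2}$, and the same holds for $A'$. The resolvent identity gives
$$\|(A+I)^{-1}-(A'+I)^{-1}\|\le C\gamma^{-1/2}.$$
Since $A'\ge c\gamma$ on the range of $\Pi^\perp$, we have $g(A')=g(A_0)$. Now apply (2.1) to the two resolvents and the function $r\mapsto g(1/r-1)$. $\square$

### 2.4. Fast summation and hierarchical pencils

The next lemma uses the exponential sums of [16] and the sweeps of [17].

**Lemma 2.3.** *Let $p$ be an integer with $1\le p\le CL$.*

(a) *There are $\tilde O(1)$ explicit positive moderate numbers $\omega_l,\xi_l$ such that $x^{-p}-\sum_l\omega_le^{-\xi_lx}$ is negligible uniformly for $x\ge1$.*

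(b) *Let $x_j,y_k$ be real and $a_k>0$ for $1\le j,k\le r$, with $r$, $a_k$ and $1/a_k$ moderate. Up to negligible entrywise error, either of the matrices*
$$\Big[\big(a_k/|x_j-y_k|\big)^p\,\mathbf 1_{\{\pm(x_j-y_k)>a_k\}}\Big]_{j,k}$$
*can be applied in $\tilde O(r)$ operations.*

*Proof.* (a) Apply the trapezoidal rule with step $1/(CL)$ to
$$\Gamma(p)x^{-p}=\int_{\mathbb R}\exp(pu-xe^u)\,du.$$
Rotating the ray in Euler's integral gives $|\Gamma(p+iy)|\le\Gamma(p)(\cos1)^{-p}e^{-|y|}$. By Poisson summation, the relative error of the rule is therefore negligible. So are the terms with $u<-CL$ or $e^u>CL$. The remaining weights are moderate, because $z^{p-1}/\Gamma(p)\le e^z$.

(b) Split the indices $k$ into $O(L)$ groups with $a\le a_k<2a$. In each group use (a) at scale $a$, noting that $2^p$ is moderate. After sorting, a sum $\sum_{b_k<x_j}c_ke^{-\xi(x_j-b_k)}$ with $b_k=y_k+a_k$ is evaluated for all $j$ in one sweep. The other sign is symmetric. $\square$

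Bisect $\{1,\dots,r\}$ recursively into intervals. A matrix with moderate entries is *given with hierarchical rank $\rho$* if its diagonal is stored, and each block between sibling intervals is stored as $UV^T$ with at most $\rho$ columns and moderate entries [18]. The next lemma is a version for pencils of the method in [4, 5, 6]. We include a proof because we need a worst-case bound.

**Lemma 2.4.** *Let $H_1,H_2$ be symmetric positive definite matrices of order $r$, given with hierarchical rank $\rho$. Assume that $r$, $\rho$ and $\|H_i^{-1}\|$ are moderate. In $\tilde O(\rho^2r)$ operations one can compute a diagonal matrix $\Theta$ and a factored matrix $X$, applicable in $\tilde O(\rho r)$ operations, such that*
$$X^T\tilde H_1X=\Theta,\qquad X^T\tilde H_2X=I,$$
*where $\tilde H_i-H_i$ is negligible.*

*Proof.* First consider $\operatorname{diag}(\theta_i)+zz^T$ with moderate entries. The case $-zz^T$ follows by negation. A negligible perturbation makes the sorted $\theta_i$ at least $\eta$ apart and all $|z_i|\ge\eta$, with $1/\eta$ moderate. The eigenvalues $\theta_j'$ are the zeros of
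$$F(x)=1+\sum_i\frac{z_i^2}{\theta_i-x}.$$
There is one in each gap and one in $(\theta_r,\theta_r+|z|^2]$.

If a zero is within $\eta/2$ of $\theta_i$, the other terms of $F$ total at most $1+2|z|^2/\eta$. Its distance from $\theta_i$ is then at least $\eta^2/(1+2|z|^2/\eta)$. Moreover, $1/F'$ is moderate on the search intervals. Hence $O(L)$ simultaneous bisection steps, with $F$ evaluated by Lemma 2.3, locate all zeros with negligible error. A sign can be misjudged only at negligible distance from a zero.

The orthogonal eigenvector matrix has entries $z_i(\theta_i-\theta_j')^{-1}F'(\theta_j')^{-1/2}$. Lemma 2.3 with $p=1,2$ gives a matrix $Q$ negligibly far from it, constructed and applied in $\tilde O(r)$ operations.

Now start from the diagonals of $H_1,H_2$ and restore the off-diagonal blocks level by level, from the leaves upwards. Write
$$uv^T+vu^T=\tfrac12(u+v)(u+v)^T-\tfrac12(u-v)(u-v)^T.$$
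On each level, add all positive terms before subtracting any negative one. Every intermediate matrix then dominates a block diagonal part of $H_i$, so its norm and that of its inverse are moderate. There are $O(\rho\log r)$ steps. Each adds one term $\pm yy^T$ to every current diagonal block of one of the two matrices.

Given the current pair $(\Theta,X)$, proceed in each block as follows.

- For a change of $H_1$, put $z=X^Ty$, compute $\Theta\pm zz^T\approx Q\Theta'Q^T$, and set $X'=XQ$.
- For a change of $H_2$, put $z=\Theta^{-1/2}X^Ty$, compute $\Theta^{-1}\pm zz^T\approx Q(\Theta')^{-1}Q^T$, and set $X'=X\Theta^{-1/2}Q(\Theta')^{1/2}$.

Define $\tilde H_1=X^{-T}\Theta X^{-1}$ and $\tilde H_2=X^{-T}X^{-1}$. While these are close to the intermediate matrices, $X^{\pm1}$ and $\Theta^{\pm1}$ obey one fixed moderate bound. Substitution then shows that each step makes the intended change in $(\tilde H_1,\tilde H_2)$ up to a negligible error. These errors add, which closes the induction.

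The final $X$ has $O(\rho\log r)$ factors. Since the current $X$ is block diagonal, each step needs only one product with $X^T$. This gives both operation counts. $\square$

## 3. Eigen-decomposition in a frequency window

### 3.1. Windows and near modes

Let $d(\sigma)$ be the distance from $\sigma$ to the finite set $\{(e+\beta^2)/\nu_R:\ e\in\{0,12,24\},\ R\subset\Omega\}$. Define
$$w(\sigma)=\tfrac1{10}\min\Big\{\sigma,\ n^{-1}\sqrt{d(\sigma)+n^{-2}}\Big\},\qquad\sigma_1=\lambda_-/2,\qquad\sigma_{k+1}=\sigma_k+w(\sigma_k).$$
Stop at the first $k_*$ with $\sigma_{k_*-1}>\lambda_+$. The *windows* are
$$W_k=[\sigma_k-2w(\sigma_k),\ \sigma_k+2w(\sigma_k)]\subset(0,2\lambda_+).$$
Since $w$ is $\frac1{10}$-Lipschitz, $W_k$ contains $[\sigma_{k-1},\sigma_{k+1}]$. Also, $w(\sigma_k)\ge cn^{-4}$.

Fix a window $W$ with centre $\sigma$, and write
$$w=w(\sigma),\qquad b_R=\nu_R\sigma-\beta^2,\qquad\omega=4w\max_R\nu_R.$$
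A mode is *near* if $|\lambda_{Rij}-\sigma|\le4w$, that is, if $|t_i+s_j-b_R|\le4\nu_Rw$. A line is *isolated* if at most $C_0$ values of its strip lie within $2\omega$ of its own value.

**Lemma 3.1.** (a) *We have $k_*=O(n)$ and $\sum_k(d(\sigma_k)+n^{-2})^{-1/2}=O(n\log n)$.*

(b) *For a suitable constant $C_0$, every near mode lies on an isolated line. There are $O(n)$ near modes.*

*Proof.* (a) There are $O(\log n)$ steps with $w=\sigma/10$. At the other steps, $y=d+n^{-2}$ satisfies $w=\sqrt y/(10n)\le y/10$, so $y$ varies by a bounded factor on $[\sigma_k,\sigma_{k+1}]$. Their contributions to the two quantities are at most $Cn\int y^{-1/2}d\sigma$ and $Cn\int y^{-1}d\sigma$.

(b) Direct differentiation gives $T'\ge\sqrt{T(12-T)/3}$ on $[0,\pi]$. Put $\langle t\rangle=\min(t,12-t)$. Integrating, we obtain for $t\in[0,12]$
$$\#\{i:|t_i-t|\le2\omega\}\le1+\frac{Cn\omega}{\sqrt{\langle t\rangle+\omega}}.$$
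A near mode satisfies $\nu_Rd(\sigma)\le\langle t_i\rangle+\langle s_j\rangle+\omega$. For one of its two lines, the count is therefore at most
$$1+\frac{Cn\omega}{\sqrt{d(\sigma)+\omega}}. \tag{3.1}$$
This is bounded. Indeed, $n\omega\le C\sqrt{d(\sigma)}$ if $d(\sigma)\ge n^{-2}$, and $\omega\le Cn^{-2}$ otherwise.

Assign each near mode to one of its lines in such a way that the *other* line is isolated. For a given line and block, the values of the other lines of its near modes lie in an interval of length $2\omega$. Thus each line is assigned $O(1)$ modes. $\square$

The near modes and this assignment are found in $\tilde O(n)$ operations by binary search.

### 3.2. The reduced pencil

Let $\mathcal X_-,\mathcal X_0,\mathcal X_+$ be the spectral subspaces of $D$ below, inside and above $[\sigma-4w,\sigma+4w]$. Since $\sigma\ge10w$, the space $\mathcal X_0$ has an orthonormal eigenbasis with at most two vectors per near mode. Put
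$$f_p^\pm(\lambda)=\Big(\frac{4w}{|\lambda-\sigma|}\Big)^p\mathbf 1_{\{\pm(\lambda-\sigma)>4w\}},\qquad\Phi c=c^0+\sum_\pm\sum_{p=1}^{p_0}f_p^\pm(D)B^Tc_p^\pm. \tag{3.2}$$
The coordinates of $c^0\in\mathcal X_0$ are the *near unknowns*. The entries of the vectors $c_p^\pm$ are the *moment unknowns*. There are $O(np_0)$ unknowns in all.

The columns of $\Phi$ may be dependent. We therefore put $\tau=2^{-p_0}$ and append auxiliary coordinates:
$$\bar\Phi c=(\Phi c,\ \tau c^-,\ \tau c^+),\qquad\bar A=A\oplus(\sigma-4w)I\oplus(\sigma+4w)I.$$
Define $\bar D$ in the same way from $D$. The reduced pencil is
$$\hat A=\bar\Phi^T\bar A\bar\Phi,\qquad\hat M=\bar\Phi^T\bar\Phi\ge\tau^2I.$$

**Lemma 3.2.** *Let $(\theta_b,v_b)$ be orthonormal Ritz pairs of $\bar A$ on $\mathcal V=\operatorname{ran}\bar\Phi$. If $g$ is $1$-Lipschitz and vanishes outside $W$, then*
$$\Big\|g(A)\oplus0-\sum_bg(\theta_b)v_bv_b^T\Big\|\le C(n^2+np_0)\gamma^2\tau/w.$$

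*Proof.* We have an orthogonal sum $\mathcal V=\mathcal V_-\oplus\mathcal X_0\oplus\mathcal V_+$. Here $\mathcal V_\pm$ lies in the space $\bar{\mathcal X}_\pm$ spanned by $\mathcal X_\pm$ and the corresponding auxiliary coordinates. Subscripts $\pm$ denote components in these spaces, and $B$ is extended by zero.

For a unit vector $x$ and $\theta\in W$, put $x_\pm^*=-\gamma(D-\theta)^{-1}(B^TBx)_\pm$. On $\mathcal X_\pm$,
$$(D-\theta)^{-1}=\sum_{p\ge1}\frac{(\theta-\sigma)^{p-1}}{(\pm4w)^p}f_p^\pm(D),$$
and the coefficients have modulus at most $2^{-p}/w$. Truncation at $p_0$ gives
$$\operatorname{dist}(x_\pm^*,\mathcal V_\pm)\le C\gamma\tau/w=:\eta. \tag{3.3}$$
If $\bar Ax=\theta x$, then $x_\pm=x_\pm^*$. Thus every unit eigenvector with eigenvalue in $W$ is within $2\eta$ of $\mathcal V$.

Next let $(\theta,x)$ be a Ritz pair with $\theta\in W$. Its residual $r=(\bar A-\theta)x$ is orthogonal to $\mathcal V$. Hence it has no component in $\mathcal X_0$, and
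$$r_\pm=(\bar D-\theta)(x_\pm-x_\pm^*)\perp\mathcal V_\pm.$$
The operator $\pm(\bar D-\theta)$ is positive definite and bounded by $C$ on $\bar{\mathcal X}_\pm$. So $x_\pm$ is the best approximation to $x_\pm^*$ from $\mathcal V_\pm$ in the associated norm, and (3.3) gives $|r|\le C\eta$.

Let $G$ be the matrix to be estimated, noting that $g(A)\oplus0=g(\bar A)$. Let $(\lambda_a,x_a)$ be orthonormal eigenpairs of $\bar A$, and let $r_b$ be the residual of $v_b$. Then
$$|x_a^TGv_b|=|g(\lambda_a)-g(\theta_b)|\,|x_a^Tv_b|\le|x_a^Tr_b|.$$
The left side vanishes unless $\theta_b\in W$ or $\lambda_a\in W$. In the first case, the right side is at most $C\eta$. In the second it is at most $C\gamma\eta$, because $r_b\perp\mathcal V$ and $|r_b|\le C\gamma$. Finally, a unit vector $v\perp\mathcal V$ gives $|x_a^TGv|=|g(\lambda_a)x_a^Tv|\le C\eta$. These entrywise bounds prove the lemma. $\square$

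### 3.3. Ordering by the conserved quantity

Assume finite refraction. Let $\mathcal O$ be the orbit of $0$ under the maps $t\mapsto b_R-t$ on $[0,b_R]$, for those $R$ with $b_R\ge0$. The substitution $t\mapsto(t+\beta^2/2)/\sigma$ turns these maps into restrictions of the maps $r_{\nu_R}$. Hence $\#\mathcal O\le q$. Define
$$\ell(t)=\operatorname{dist}(t,\mathcal O),\qquad t\ge0.$$
This function has at most $2q$ linear pieces, with slopes $\pm1$. Its essential property is
$$|\ell(t)-\ell(s)|\le|t+s-b_R|\qquad\text{for all }t,s\ge0\text{ and all }R. \tag{3.4}$$

To prove (3.4), suppose first that $b_R\ge0$. The set $\mathcal O\cap[0,b_R]$ is symmetric and contains both endpoints, so $\ell(t')=\ell(s')$ whenever $t',s'\ge0$ and $t'+s'=b_R$. Such a pair can be chosen with $|t-t'|+|s-s'|=|t+s-b_R|$, and $\ell$ is $1$-Lipschitz. If $b_R<0$, use $0\le\ell(t)\le t$.

The *label* of a line with value $t$ is $\ell(t)$. A moment unknown takes the label of the line of its row of $B$. A near unknown takes the label of the line to which its mode was assigned. We sort all unknowns by label.

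**Lemma 3.3.** *Assume finite refraction, and let $\gamma$ and $1/\tau$ be moderate. In this ordering, symmetric approximations of $\hat A$ and $\hat M$ with negligible error and hierarchical rank $\tilde O(1)$ can be constructed in $\tilde O(n)$ operations.*

*Proof.* We first treat $\Phi^T\Phi$, $\Phi^TD\Phi$ and $G=B\Phi$. We regard $G$ as a square matrix by placing each of its rows at a moment unknown of that row of $B$, with zero rows elsewhere.

*Step 1: the entries.* The near unknowns contribute only diagonal entries to the first two matrices. In $G$, they contribute only to the rows on their two lines. We have
$$f_p^\pm f_{p'}^\pm=f_{p+p'}^\pm,\qquad f_p^+f_{p'}^-=0,\qquad\lambda f_{p+1}^\pm=\sigma f_{p+1}^\pm\pm4wf_p^\pm.$$
All other entries are therefore combinations of at most two entries of matrices $Bf(D)B^T$, with $f=f_p^\pm$ and $p\le2p_0$. By (2.3),
$$f(D_{Rij})=f(\lambda_{Rij})I+\big(f(0)-f(\lambda_{Rij})\big)\frac{\kappa\kappa^T}{|\kappa|^2}. \tag{3.5}$$

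For $(i,j)\ne(0,0)$, Lemma 2.3(a) separates the variables in $1/|\kappa|^2=1/(t_i+s_j+\beta^2)$. Fix the sides and field components of two rows of $B$. Up to negligible error, the contribution of the mode $(R,i,j)$ is then a sum of $\tilde O(1)$ terms of the forms
$$\alpha_i\alpha_j'\qquad\text{and}\qquad\alpha_i\alpha_j'f(\lambda_{Rij}), \tag{3.6}$$
with moderate factors.

Rows on different parallel lines share no mode, and rows on perpendicular lines share at most one. For rows on the same line, (3.6) must be summed over one index. Since $\lambda_{Rij}-\sigma=(t_i+s_j-b_R)/\nu_R$, Lemma 2.3(b) gives all these sums in $\tilde O(n)$ operations. The modes $(R,0,0)$ are added directly. After this, any entry is available in $\tilde O(1)$ operations.

*Step 2: the exceptional lines.* Let $I<I'$ be sibling intervals, and let $\ell_*$ be the last label in $I$. Call a line *exceptional* if

- its label equals $\ell_*$, or
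- its index is $0$, or
- it is isolated and its label is within $\omega$ of $\ell_*$.

The set $\{t:|\ell(t)-\ell_*|\le\omega\}$ is covered by $2q$ intervals of length $2\omega$. Thus there are $O(qC_0)$ exceptional lines. In the two blocks between $I$ and $I'$, store the rows and columns of their moment unknowns explicitly. This takes rank $O(qC_0p_0)$.

Suppose that the two labels of a near mode have $\ell_*$ between them. By (3.4), both are within $\omega$ of $\ell_*$, so the isolated line of the mode is exceptional. Consequently, no remaining nonzero entry involves a near unknown. Every such entry joins two perpendicular lines whose values $t,s$ satisfy
$$\ell(t)<\ell_*<\ell(s),\qquad|t+s-b_R|>a:=4\nu_Rw.$$

*Step 3: the remaining entries.* Group the moment unknowns by side, component, order and sign. There are $\tilde O(1)$ groups. By (3.6), it suffices to separate the variables in $f(\lambda_{Rij})$.

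Let $S$ be one of the at most $q$ components of $\{t:\ell(t)<\ell_*\}$. If $\ell(s)>\ell_*$, then (3.4) shows that $t+s-b_R$ does not vanish for $t\in S$. Its sign on $S$ therefore depends only on $s$.

For the values $s$ with positive sign, $f_p^-$ vanishes and $f_p^+=\big(a/(t+s-b_R)\big)^p$. Let $t_*$ be the smallest remaining value in $S$. By Lemma 2.3(a), $f_p^+$ is, up to negligible error, a combination of $\tilde O(1)$ products
$$e^{-\xi(t-t_*)/a}\cdot e^{-\xi(t_*+s-b_R)/a},$$
in which both factors are at most $1$. For the negative sign, use the largest remaining value in $S$.

Summing over $S$ gives rank $\tilde O(q)$. The factors are formed in $\tilde O(|I|+|I'|)$ operations, and the total over all siblings is $\tilde O(n)$.

*Step 4: the penalty term.* It remains to form $\gamma G^TG$ and to add the diagonal terms from the auxiliary coordinates. We have
$$(G^TG)_{II'}=G_{II}^TG_{II'}+G_{I'I}^TG_{I'I'}+\sum_JG_{JI}^TG_{JI'},$$
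where $J$ runs over the siblings of $I\cup I'$ and of its ancestors. If $G$ has hierarchical rank $\rho$, each term has rank at most $\rho$. The first two terms require $\rho$ hierarchical matrix–vector products each. A term of the sum equals $V_I(U^TU)V_{I'}^T$, where $UV^T$ is the stored block with rows $J$, and $U^TU$ is computed once for each $J$. The diagonal is obtained in the same way. This gives rank $\tilde O(\rho)$ in $\tilde O(\rho^2n)$ operations. $\square$

We summarize the section as follows.

**Theorem 3.1.** *Assume finite refraction. For each window $W$, one can compute in $\tilde O(n)$ operations a diagonal matrix $\Theta$ and a factored matrix $X$, applicable in $\tilde O(n)$ operations, with the following property. With $\bar Y=\bar\Phi X$, the matrices*
$$\bar Y^T\bar Y-I\qquad\text{and}\qquad g(A_0)\oplus0-\bar Yg(\Theta)\bar Y^T$$
*are negligible, uniformly over all $1$-Lipschitz $g$ vanishing outside $W$.*

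*Proof.* Choose $\gamma$ by Lemma 2.2(b), and then $p_0=O(L)$ by Lemma 3.2. Apply Lemmas 3.3 and 2.4 to $(\hat A+\hat M,\hat M)$, and subtract $1$ from the computed eigenvalues. The output diagonalizes a pencil $(\tilde A,\tilde M)$ negligibly far from $(\hat A,\hat M)$, and
$$Xg(\Theta)X^T=\tilde M^{-1/2}g\big(\tilde M^{-1/2}\tilde A\tilde M^{-1/2}\big)\tilde M^{-1/2}.$$
By (2.1) and $\hat M\ge\tau^2I$, this expression depends on the pencil with a moderate Lipschitz constant. Hence $\bar Yg(\Theta)\bar Y^T$ is negligibly far from the Ritz sum in Lemma 3.2. Finally, $\bar Y^T\bar Y-I=X^T(\hat M-\tilde M)X$. $\square$

## 4. The global eigen-decomposition and fast solvers

The ordering changes from one window to the next. We therefore diagonalize the windows separately and join them at gaps of the computed spectrum.

**Algorithm 1.** Eigen-decomposition of $(K,M)$.

*Input:* the blocks, the materials, the boundary conditions, $\beta$ and $\delta$.

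1. Form the windows $W_1,\dots,W_{k_*}$.
2. In each window, sort the unknowns by label and compute $(\Theta_k,X_k)$ by Theorem 3.1.
3. For $k<k_*$, choose $z_k\in[\sigma_k,\sigma_{k+1}]$ as far as possible from the diagonal entries of $\Theta_k$ and $\Theta_{k+1}$.
4. For $1<k<k_*$, keep the values of $\Theta_k$ in $(z_{k-1},z_k)$ and the corresponding columns $X_k'$ of $X_k$.

*Output:* the diagonal matrix $\Lambda$ of the kept values, and $Z=E^\flat Y$ in factored form, where $Y=[\Phi_2X_2',\dots,\Phi_{k_*-1}X_{k_*-1}']$.

**Theorem 4.1.** *Consider a block medium with finite refraction, in any of the cases (I)–(III). Algorithm 1 is deterministic and takes $\tilde O(n^2)$ operations. Its output has the following properties.*

(a) *The order of $\Lambda$ is $\operatorname{rank}K$. After sorting, its entries are within $\delta$ of the nonzero eigenvalues of $(K,M)$, counted with multiplicity.*

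(b) *We have $\|Z^TMZ-I\|\le\delta$. For every $1$-Lipschitz function $g$ with $g(0)=0$,*
$$\|g(M^{-1}K)-Zg(\Lambda)Z^TM\|\le\delta. \tag{4.1}$$

(c) *Products with $Z$ and $Z^T$ take $\tilde O(n^2)$ operations.*

*Proof.* The construction cost follows from Lemma 3.1(a) and Theorem 3.1.

Each window has $O(np_0)$ computed values. Hence $z_k$ is at distance at least $\zeta=cn^{-5}/p_0$ from those of windows $k$ and $k+1$. Apply Theorem 3.1 to $g(\lambda)=\max\{0,\zeta-|\lambda-z_k|\}$. Since $g(\Theta_k)=0$, the matrix $A_0$ has no eigenvalue within $\zeta/2$ of $z_k$.

Let $\chi_k$ be the trapezoidal function that vanishes outside $(z_{k-1},z_k)$ and equals $1$ on $[z_{k-1}+\zeta/2,z_k-\zeta/2]$. Its Lipschitz constant is moderate, and $\chi_k(A_0)$ is a spectral projector. By Theorem 3.1, the kept columns of $\bar Y_k$ are orthonormal up to negligible error, and the sum of their outer products is negligibly far from $\chi_k(A_0)\oplus0$. Their number is therefore the rank of this projector. Since $z_1<\lambda_-$ and $z_{k_*-1}>\lambda_+$, the matrix $Y$ has $\operatorname{rank}A_0=\operatorname{rank}K$ columns.

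Apply Theorem 3.1 to $\chi_k$ and to $g\chi_k$, discard the auxiliary coordinates, and sum over $k$. Up to negligible errors,
$$YY^T=\Pi_+,\qquad Yg(\Lambda)Y^T=g(A_0),$$
where $\Pi_+$ is the orthogonal projector onto the range of $A_0$. The first identity and the column count show that $Y^TY-I$ and $(I-\Pi)Y$ are negligible. The second identity with $g(\lambda)=\lambda$, together with Weyl's inequality, gives (a).

Since $EE^\flat$ is the identity on $\ker B$, the matrix $EZ-Y$ is negligible. Now (b) follows from $M=E^TE$ and $g(M^{-1}K)=E^\flat g(A_0)E$.

For (c), the products with all $X_k'$, the insertion of the near unknowns, and the product with $E^\flat$ cost $\tilde O(n^2)$ in total. The moment parts of (3.2) must be summed over all windows simultaneously. Let $B_a$ be row $a$ of $B$. The required vector is
$$\sum_ah_a(D)B_a^T,\qquad h_a(\lambda)=\sum_{k,p,\pm}c_{k,p,a}^\pm f_{k,p}^\pm(\lambda).$$
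By (3.5), we need $h_a$ only at $0$ and at the $O(n)$ numbers $\lambda_{Rij}$ on the line of row $a$. Lemma 2.3(b), with $y_k=\sigma_k$ and $a_k=4w(\sigma_k)$, gives these values in $\tilde O(n)$ operations. There are $O(n)$ rows, which proves the cost bound. We take $Z$ to be the linear map evaluated in this way. This changes it negligibly, so (b) persists. $\square$

**Corollary 4.1.** *Assume finite refraction, and let $0<\vartheta\le1\le t_{\max}$. Each of the following can be computed, with error at most $\delta$ times the norm of the data, in $n^2\log^{O(1)}\big(nt_{\max}/(\delta\vartheta)\big)$ operations after one common setup of the same cost:*

(a) *the $M$-orthogonal projection onto $\ker K$, which in case (I) gives the discrete Hodge–Helmholtz decomposition;*

(b) *the solution of $(K+\alpha M)x=f$, for any $\alpha\in\mathbb C$ such that $-\alpha$ is at distance at least $\vartheta$ from $0$ and from the spectrum;*

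(c) *the solution of $M\ddot x+Kx=0$ at any time $t\in[0,t_{\max}]$.*

*Proof.* Run Algorithm 1 with a sufficiently high fixed power of $\delta\vartheta/(nt_{\max})$ as its tolerance. Apply (4.1) to the real and imaginary parts of $g-g(0)$, where $g(\lambda)$ is one of
$$\max\{0,1-\lambda/\lambda_-\},\qquad\frac{\overline{\lambda+\alpha}}{\max\{|\lambda+\alpha|,\vartheta\}^2},\qquad\cos(t\sqrt\lambda),\qquad\frac{\sin(t\sqrt\lambda)}{\sqrt\lambda}.$$
Their Lipschitz constants on $[0,\infty)$ are at most $C(n^4+\vartheta^{-2}+t_{\max}^3)$. In (b), $M^{-1}f$ is computed by logarithmically many Richardson steps, since $cI\le M\le CI$. $\square$

## 5. Three-dimensional cylinders

Consider $\Omega\times(0,H)$ with an integer $H\le n$, coefficients independent of $z$, and perfectly conducting ends. On the lateral sides we keep the conditions of Section 2.2. We use the lowest-order Nédélec elements on unit cubes. When $\varepsilon\mu$ varies, the fields do not in general split into TE and TM families.

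**Theorem 5.1.** *If the cross-section has finite refraction, the conclusions of Theorem 4.1 hold for this three-dimensional problem, with $\tilde O(n^2H)$ operations for the construction and for each product.*

*Proof.* For $1\le l<H$, let $\chi_l(z)$ be the normalized linear interpolant of $\sin(\pi lz/H)$. Put $\beta_l^2=T(\pi l/H)$, $\xi_l=\chi_l'/\beta_l$ and $\xi_0=H^{-1/2}$. Both families $\{\chi_l\}$ and $\{\xi_l\}$ are orthonormal. Every discrete field has a unique expansion
$$(\boldsymbol0,\ v_0\xi_0)+\sum_{l=1}^{H-1}(\boldsymbol u_l\chi_l,\ v_l\xi_l),\qquad\boldsymbol u_l\in U_h,\quad v_l\in S_h,$$
which is computed by sine and cosine transforms in $z$.

The curl of the $l$-th term has axial component $(\operatorname{rot}\boldsymbol u_l)\chi_l$. Its transverse component is a rotation of $(\nabla v_l-\beta_l\boldsymbol u_l)\xi_l$. The stiffness and mass forms therefore split into the forms (2.2). The term $l=0$ is case (II). The other terms are case (III), since $2/H\le\beta_l<4$. Apply Theorem 4.1 to each. $\square$

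## 6. General material values

We now drop finite refraction and return to the planar setting.

**Theorem 6.1.** *Suppose that $\varepsilon\mu$ takes $m\ge3$ distinct values, which are otherwise arbitrary. Then parts (a) and (b) of Theorem 4.1 hold, with $\tilde O(n^{4-1/(m-1)})$ operations for the construction and $\tilde O(n^{3-1/(m-1)})$ for each product with $Z$ or $Z^T$.*

*Proof.* Finite refraction was used only to bound the rank in Lemma 3.3. We build the labels from a nearby arithmetic progression instead.

Let $\nu_1<\nu_2$ be the two smallest values, and put $Q=n^{1-1/(m-1)}$. Apply Dirichlet's simultaneous approximation theorem to the remaining $m-2$ ratios $(\nu-\nu_1)/(\nu_2-\nu_1)$. It gives an integer $1\le k\le Q$, found by search, such that each $\nu_R$ is within
$$e=CQ^{-1/(m-2)}/k=CQ/(nk)\ge1/n$$
of a number $\nu_R^0\in\nu_1+k^{-1}(\nu_2-\nu_1)\mathbb N_0$. By Lemma 2.1(a), the numbers $\nu_R^0$ have finite refraction with $q\le Ck$. Thus $qne\le CQ$.

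Define $\ell$ from $b_R^0=\nu_R^0\sigma-\beta^2$, and put $\omega'=\omega+2\lambda_+e$. Call a mode *close* if $|t_i+s_j-b_R^0|\le\omega'$. Then:

- every near mode is close;
- the two labels of a close mode differ by at most $\omega'$, by (3.4);
- for a mode that is not close, $t_i+s_j-b_R$ has modulus greater than $\omega$ and the same sign as $t_i+s_j-b_R^0$.

The derivation of (3.1), with $\omega'$ in place of $\omega$, shows that every close mode lies on a line with at most
$$C_\sigma=Cne\,\big(d(\sigma)+n^{-2}\big)^{-1/2}$$
values of its strip within $2\omega'$. Call these lines isolated, and assign the near modes accordingly. Their number is still $O(n)$.

Steps 2 and 3 of Lemma 3.3 now apply, with $\omega'$, $C_\sigma$ and close modes in place of $\omega$, $C_0$ and near modes. Since there are only $O(n)$ lines, the hierarchical rank in the window at $\sigma$ is
$$\rho_\sigma=\tilde O\Big(\min\big\{n,\ Q\,(d(\sigma)+n^{-2})^{-1/2}\big\}\Big).$$
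Lemma 3.1(a) gives $\sum_\sigma\rho_\sigma=\tilde O(nQ)$, and hence $\sum_\sigma\rho_\sigma^2=\tilde O(n^2Q)$. By Lemma 2.4 and Step 4 of Lemma 3.3, the construction costs $\tilde O(n^3Q)$ and a product costs $\tilde O(n^2Q)$. The rest of the proof of Theorem 4.1 is unchanged. $\square$

## 7. Conclusion

A fast Maxwell eigen-transform does not require a homogeneous or separable medium. For planar block media with finite refraction, and for cylinders over them, the decomposition and the transform both have nearly linear cost. The reason is that the quantity $\ell$ is conserved at every interface at a fixed frequency.

The results are bounds in exact real arithmetic. We have not carried out a rounding error analysis or numerical experiments, and the powers of the logarithm are not optimized. The constants grow with the orbit bound $q$ and the number of blocks. We do not know whether nearly linear cost is possible without finite refraction, or for block media that vary in all three directions.
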